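\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Facial dimensions of convex hulls of Kleinian limit sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The faces of a compact convex set can have any prescribed dimensions. We ask what remains of this freedom for the convex hull of the limit set of a geometrically finite Kleinian group, such as the Apollonian gasket on a sphere. Suppose that the hull has dimension $n$. We show that if $n\le 4$, or if one of the dimensions $1,2,3$ is missing, then the positive dimensions of its faces form an interval $a,a+1,\dots,n$, and that all such intervals occur. The case when $n\ge5$ and the dimensions $1,2,3$ are all present is left open. We also show that for $n=4$ the boundary of the hyperbolic convex hull is flat almost everywhere, which extends a theorem of Thurston by one dimension. Without the finiteness assumption every pattern of dimensions occurs.
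\end{abstract}

\section{Introduction}

A polytope has faces of all dimensions up to its own, while a general convex set may skip some of them. The \emph{pattern} of a compact convex set is the increasing sequence of the positive dimensions of its faces, exposed or not, the set itself included. Roshchina, Sang and Yost \cite{RSY} proved that every finite increasing sequence of positive integers is a pattern. This was later refined to spectrahedra \cite{RT} and to pairs of mutually polar bodies \cite{MS}. The paper \cite{RSY} also considers convex hulls of spherical fractals. Its first example is the hull of the Apollonian gasket, which has discs as faces but no edges, so that its pattern is $(2,3)$. The gasket is the limit set of a Kleinian group. Which patterns can such fractals produce?

We identify hyperbolic space $\Hy^n$, $n\ge2$, with the open unit ball of $\R^n$ by the Klein model, in which hyperbolic and Euclidean convexity agree. The \emph{limit set} $\Lambda$ of a discrete group $\Gamma$ of isometries is the set of accumulation points of an orbit on the unit sphere. Let
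$$
K=\operatorname{conv}\Lambda,\qquad C=K\cap\Hy^n.
$$
We always assume that $\dim K=n$. The faces of $C$ are the intersections with $\Hy^n$ of the faces of $K$ of positive dimension. \emph{Edges} and \emph{facets} are faces of dimensions $1$ and $n-1$.

For geometrically finite groups we refer to \cite{Bowditch}. We use the following properties. Such a group is finitely generated, and the unit neighbourhood of $C$ has finite volume modulo $\Gamma$. There is an invariant family of disjoint open horoballs, centred at parabolic fixed points, whose complement in $C$ is compact modulo $\Gamma$, and it remains compact when the horoballs are shrunk by a fixed distance. The Apollonian group is geometrically finite, and so is every group for which $C/\Gamma$ is compact.

In three dimensions the answer is classical. By Thurston's work \cite{Thurston,EM} the boundary of $C/\Gamma$ is a hyperbolic surface of finite area, bent along a set of geodesics of zero area. This excludes the pattern $(1,3)$ and leaves $(3)$, $(2,3)$ and $(1,2,3)$. In higher dimensions the exposed faces of $C$ correspond to the strata of Kulkarni and Pinkall \cite{KP}. For Coxeter groups the faces of the imaginary cone were described by Dyer \cite{Dyer}; see \cite{HPR} for the connection with limit sets. For general groups we know of no earlier result on facial dimensions, or of an analogue of Thurston's theorem, when $n\ge4$.

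We will need curvature measures. Write $\Hy^n$ also as the sheet $\ip{x}{x}=-1$, $x_0>0$, of the hyperboloid in $\R^{n,1}$, so that the Klein coordinates are $x_i/x_0$. Let $N$ be the set of pairs $(x,u)$ such that $x\in C$, $\ip uu=1$, $\ip ux=0$ and $\ip u\cdot\le0$ on $C$. The normal $u$ exposes the face $F_u=C\cap u^\perp$, which has positive dimension. Every point outside $C$ is uniquely of the form $x\cosh r+u\sinh r$ with $(x,u)\in N$ and $r>0$. In these coordinates the local Steiner formula \cite{Kohlmann} reads
\begin{equation}\label{eq:steiner}
d\vol=\sum_{j=0}^{n-1}\cosh^j r\,\sinh^{n-1-j}r\;dr\,d\Theta_j(x,u),
\end{equation}
where the $\Theta_j$ are nonnegative $\Gamma$-invariant measures on $N$. The measure $\Theta_{n-1}$ projects to the surface measure of $\partial C$. For a polyhedron, $\Theta_j$ is the volume on the $j$-dimensional faces weighted by their exterior angles.

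\section{Main Result}

Throughout this section $\Gamma$ is geometrically finite and $\dim K=n\ge 2$.

\begin{theorem}\label{thm:patterns}
Suppose that $n\le4$, or that one of the numbers $1,2,3$ is missing from the pattern of $K$. Then this pattern is
$$
(a,a+1,\dots,n)
$$
for some $1\le a\le n$. Conversely, for every $n\ge2$ each such sequence is the pattern of $K$ for a group with $C/\Gamma$ compact.
\end{theorem}

In particular, the patterns $(2,5)$, $(2,5,9),\dots$ of real positive semidefinite matrices with unit trace never occur, nor does $(1,n)$ for $n\ge3$. The restriction comes from the following statement.

\begin{theorem}\label{thm:measures}
Let $1\le j\le n-1$, and suppose that $j\le3$ or that $K$ has no edges. Then for $\Theta_j$-almost every $(x,u)$ the face $F_u$ has dimension $j$ and contains $x$ in its relative interior. In particular, if $n\le4$ or $K$ has no edges, then almost every point of $\partial C$ lies in a facet.
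\end{theorem}

Passing to a subgroup of finite index does not change $K$, so by Selberg's lemma we may assume that $\Gamma$ is torsion free and preserves orientation.

We begin with a lemma about arbitrary convex bodies. Absolute continuity of the conditional measures on faces is due to Caravenna and Daneri \cite{CD}. We need to know that the densities are polynomials, and we obtain this from Minkowski sums.

\begin{lemma}\label{lem:poly}
Let $Q\subset\R^{n+1}$ be a convex body, and let $Q(w)$ be its face exposed by the unit vector $w$. There are a $\sigma$-finite measure $\nu$ on the unit sphere and polynomials $q_w$ of degree at most $n-\dim Q(w)$, depending measurably on $w$, such that
$$
\Hm^n|_{\partial Q}=\int q_w\,\Hm^{\dim Q(w)}|_{Q(w)}\,d\nu(w).
$$
\end{lemma}

\begin{proof}
Almost every boundary point has a unique unit normal. By Larman's theorem \cite{Larman}, the union of the relative boundaries of the proper faces of positive dimension is $\Hm^n$-null. So we only need to consider the relative interiors of those faces $Q(w)$ on which $w$ is the only unit normal. Faces of dimensions $0$ and $n$ contribute constant polynomials. Split the remaining normals into countably many Borel sets $\Sigma$ such that on each of them $e=\dim Q(w)$ is constant, one coordinate projection $\pi$ onto $\R^e$ is injective on all $Q(w)$, and the sets $\inte\pi Q(w)$ have a common point $t_*$. It suffices to treat one such $\Sigma$. Put $m=n-e$.

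Let $w''$ be the component of $w$ in $\ker\pi$. It is nonzero, since $\pi Q(w)$ has interior points. For $t\in\inte\pi Q(w)$, the slice $Q_t=\{z\,|\,(t,z)\in Q\}$ is a convex body in $\R^{m+1}$. Its face in the direction $\theta(w)=w''/|w''|$ is a single point $z_w(t)$, which depends affinely on $t$. Taking $t=t_*$ shows that $\theta$ is injective on $\Sigma$.

For an $e$-simplex $T$ with rational vertices $t_0,\dots,t_e$, let $\Sigma_T$ consist of those $w\in\Sigma$ for which $T\subset\inte\pi Q(w)$. If $w\in\Sigma_T$ and $t\in T$ has barycentric coordinates $\lambda_i$, then $z_w(t)$ is also the face of the Minkowski sum $\sum\lambda_iQ_{t_i}$ in the direction $\theta(w)$. Expanding the surface area measure of this sum into mixed area measures \cite[Section~5.1]{Schneider}, we obtain for every Borel set $\omega\subset\Sigma_T$
$$
\Hm^m\{z_w(t)\,|\,w\in\omega\}=\sum_{i_1,\dots,i_m}\lambda_{i_1}\cdots\lambda_{i_m}\,S(Q_{t_{i_1}},\dots,Q_{t_{i_m}},\theta(\omega)).
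$$
Choose a finite measure $\nu$ on $\Sigma$ with respect to which the countably many measures on the right are absolutely continuous. The right-hand side becomes $\int_\omega q_{w,T}(t)\,d\nu(w)$, where $q_{w,T}$ is a polynomial of degree at most $m$. If the interiors of $T$ and $T'$ meet, then $q_{w,T}=q_{w,T'}$ for almost all $w\in\Sigma_T\cap\Sigma_{T'}$. Since $\inte\pi Q(w)$ is connected, for almost every $w$ the polynomial does not depend on $T$.

Now apply the coarea formula to $\pi$ on $\partial Q$. The coarea factor $|w''|$ and the Jacobian of $\pi|_{Q(w)}$ are both constant along $Q(w)$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:theta}
For $1\le j\le n-1$ the following statements hold.
\begin{enumerate}
\item[(i)] The measure $\Theta_j$ is finite modulo $\Gamma$. The pairs $(x,u)$ with $x$ in a given ball of radius $\rho\le1$ have measure $O(\rho^j)$.
\item[(ii)] If $C$ has a nonempty face of dimension at most $j$, then $\Theta_j\ne0$.
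\item[(iii)] There is a $\sigma$-finite measure $\nu$ on the normals such that
$$
\Theta_j=\int_{\{\dim F_u\le j\}}J_u\vol_{F_u}\,d\nu(u),
$$
where $\vol_{F_u}$ is the hyperbolic volume on $F_u\times\{u\}$, and $J_u$ is a homogeneous polynomial of degree $j-\dim F_u$ on the linear span of $F_u$, nonnegative on $F_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows by integrating \eqref{eq:steiner} over $0<r<1$. For the second, integrate over $0<r<\rho$. The resulting points lie in a ball of radius $2\rho$, so the measure in question is $O(\rho^n/\rho^{n-j})$.

(ii) The set $N$ is a Lipschitz manifold. At almost every point its tangent space has a basis $(\alpha_ie_i,\beta_ie_i)$, $1\le i\le n-1$, with orthonormal $e_i$ and $\alpha_i,\beta_i\ge0$. Formula \eqref{eq:steiner} is the expansion of the Jacobian $\prod(\alpha_i\cosh r+\beta_i\sinh r)$; see \cite{Kohlmann}. Hence the density of $\Theta_j$ is positive exactly when
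$$
\#\{i\,|\,\beta_i=0\}\le j\le\#\{i\,|\,\alpha_i>0\}.
$$
The number on the left is the nullity of the map sending a pair to its supporting hyperplane, and the number on the right is the rank of the map sending it to its point. Neither depends on the metric. The Euclidean support measures have the same description \cite{Zahle}, so over the open ball the $j$th of them has the same null sets as $\Theta_j$. By \cite[Theorem~4.5.1]{Schneider}, the support of its projection to $\partial K$ is the closure of the union of the faces of dimension at most $j$. This proves (ii).

(iii) We may assume that $C$ contains the centre of the ball. For $y\in\Hy^n$ put
$$
f(y)=\frac{\sinh\dist(y,C)}{y_0}=\max\Big\{0,\ \sup_{(x,u)\in N}\frac{\ip uy}{y_0}\Big\}.
$$
In Klein coordinates $f$ is convex and $0\le f\le1$. It agrees with the affine function $\ip uy/y_0$ exactly on
$$
W_u=\{x\cosh r+u\sinh r\,|\,x\in F_u,\ r\ge0\},
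$$
a set of dimension $d+1$, where $d=\dim F_u$. Apply Lemma~\ref{lem:poly} to the closure of $\{(y,h)\,|\,f(y)\le h\le2\}$, and project to the ball. This decomposes Lebesgue measure outside $C$ along the sets $W_u$, with polynomial densities of degree at most $n-1-d$.

Hyperbolic volume is $y_0^{n+1}$ times Lebesgue measure, and hyperbolic volume on $W_u$ is a constant multiple of $y_0^{d+2}\Hm^{d+1}$. In terms of hyperbolic volumes, the density on $W_u$ is therefore a homogeneous polynomial $P_u(y)$ of degree $n-1-d$. Write
$$
P_u(x\cosh r+u\sinh r)=\sum_k J_{u,k}(x)\cosh^kr\,\sinh^{n-1-d-k}r,
$$
with $J_{u,k}$ homogeneous of degree $k$. The volume element of $W_u$ is $\cosh^dr\,dr\,d\vol_{F_u}$. Comparing coefficients with \eqref{eq:steiner} gives the formula with $J_u=J_{u,j-d}$. Since $\Theta_j\ge0$, almost every $J_u$ is nonnegative on $F_u$.
\end{proof}

Fix $j$ and discard the normals with $J_u=0$. Conditional measures are unique up to scale and $\Gamma$ is countable. So, after discarding an invariant null set, $J_{\gamma u}\circ\gamma$ is a positive multiple of $J_u$ for all $\gamma\in\Gamma$.

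The finiteness in Lemma~\ref{lem:theta}(i) will be used in two ways. Let $A\subset N$ be an invariant Borel set.
\begin{enumerate}
\item[(A)] If $z:A\to\Hy^n$ is Borel and equivariant, then for almost every $u$ and every bounded set $D$, the polynomial $J_u$ is integrable over $\{x\,|\,(x,u)\in A,\ z(x,u)\in D\}$. Indeed, $z^{-1}(D)$ meets each orbit in a bounded number of points, so it has finite measure.
\item[(B)] If an injective equivariant Borel map $A\to A$ multiplies $\Theta_j$ by a constant greater than one, then $\Theta_j(A)=0$.
\end{enumerate}
Each case in the next two proofs defines an invariant Borel set, which we show to be null. The entropy argument in the first proof is modelled on the sparseness of simple geodesics on surfaces \cite{BS}, and on the principle that neutral directions carry no entropy \cite{LY}.

\begin{lemma}\label{lem:edges}
For $2\le j\le n-1$, the pairs with $\dim F_u=1$ form a $\Theta_j$-null set.
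\end{lemma}

\begin{proof}
Here $F_u$ is a complete geodesic. As a function of arc length, $J_u$ is a nonzero finite sum $\sum c_le^{lt}$, so it is not integrable over $F_u$. If there are at least two terms, let $z(x,u)$ be the point of $F_u$ at which the terms with the largest and smallest exponents have equal absolute values. By (A) this case is null. If there is one term and $l\ne0$, then the unit shift in the direction of growth multiplies $\Theta_j$ by $e^{|l|}$, and (B) applies.

Suppose that the remaining case, in which $J_u$ is constant on $F_u$, has positive measure. Lift this measure to the triples $\omega=(x,v,u)$, where $v$ is a unit tangent vector of $F_u$ at $x$. The lift $\mu$ is finite modulo $\Gamma$ and is invariant under the flow $\phi_t$ along the edges. We compute an entropy in two ways.

Choose a small open ball $B$ with centre $o$, disjoint from its translates, such that $\mu(x\in B)>0$ and $\mu(x\in\partial B)=0$. Let $Y$ consist of the triples with $x\in B$ whose positions at integer times avoid $\Gamma\partial B$ and lie in $\Gamma B$ infinitely often in both directions. By Poincar\'e recurrence only a null set has been omitted. Normalise $\mu(Y)=1$. For $\omega\in Y$ let $\tau\ge1$ be the first integer time at which the position lies in a translate $\gamma B$, and put
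$$
T\omega=\gamma^{-1}\phi_\tau\omega,\qquad s_0(\omega)=(\tau,\gamma),\qquad s_i=s_0\circ T^i.
$$
The map $T$ is invertible and preserves $\mu$. The time $\tau$ is integrable by Kac's lemma, and for given $\tau$ there are $O(e^{n\tau})$ possible elements $\gamma$. Hence the Shannon entropy $H(s_0)$ is finite. Let $h$ be the entropy of the stationary process $(s_i)$.

If two triples have the same symbols $s_{-k},\dots,s_{k-1}$, then their geodesics are within bounded distance of each other at a time $\le-k$ and at a time $\ge k$. So the base point of one lies within $O(e^{-k})$ of the geodesic of the other. This part of $B$ is covered by $O(e^k)$ balls of radius $e^{-k}$. By Lemma~\ref{lem:theta}(i), every word of length $2k$ has probability $O(e^{-(j-1)k})$. Therefore $h\ge(j-1)/2>0$.

We now show that $h=0$. The \emph{past} $(s_i)_{i<0}$ determines the backward endpoint of the geodesic. Represent this endpoint by a null vector $\eta$ with $\ip o\eta=-1$, and put
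$$
c(\omega)=\big(\log(-\ip x\eta),\ u+\ip uo\eta\big)\in\R\times o^\perp.
$$
This is a bounded function with values in a Euclidean space. If $\omega$ and $\omega'$ have the same past, then $\ip u\eta=\ip{u'}\eta=0$ gives
$$
|c(\omega)-c(\omega')|^2=\log^2\frac{\ip x\eta}{\ip{x'}\eta}+\ip{u-u'}{u-u'}.
$$
This quantity does not change when both triples are moved by the same $\phi_t$ or by the same isometry.

Let $Y_\eps$ be the set of $\omega\in Y$ such that $s_0(\omega')=s_0(\omega)$ for all $\omega'\in Y$ with the same past and with $|c(\omega')-c(\omega)|<\eps$. This set is coanalytic, hence measurable. We claim that $Y_\eps$ increases to $Y$ as $\eps\to0$. Let $\omega_i\in Y$ have the same past as $\omega$, with $c(\omega_i)\to c(\omega)$. These triples form a bounded sequence, and any limit point $(x',v',u')$ satisfies $(x',u')\in N$ and $u'=u+\lambda\eta$ for some $\lambda$. The inequalities
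$$
0\ge\ip{u'}x=\lambda\ip\eta x,\qquad 0\ge\ip u{x'}=-\lambda\ip\eta{x'}
$$
force $\lambda=0$. Thus $x'$ lies on the geodesic $F_u$. The first coordinate of $c$ gives $x'=x$, and $v'=v$ because both vectors point away from $\eta$. So $\omega_i\to\omega$. Since $s_0$ is locally constant on $Y$, the claim follows.

Let $s^\eps$ equal $s_0$ outside $Y_\eps$, and a new symbol on $Y_\eps$. As $H(s_0)<\infty$, we have $H(s^\eps)\to0$. Divide the range of $c$ into finitely many Borel cells of diameter less than $\eps$, and let $\kappa(\omega)$ be the cell containing $c(\omega)$. By the invariance noted above, for $i\ge0$ the symbol $s_i$ is determined by $\kappa$, $(s_l)_{l<i}$ and $s^\eps\circ T^i$. Consequently
$$
kh=H\big(s_0,\dots,s_{k-1}\mid(s_i)_{i<0}\big)\le H(\kappa)+kH(s^\eps).
$$
Letting $k\to\infty$ and then $\eps\to0$ gives $h=0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:planes}
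For $n\ge4$, the pairs with $\dim F_u=2$ form a $\Theta_3$-null set.
\end{lemma}

\begin{proof}
Here $J_u=\ip p\cdot$ for a nonzero vector $p$ in the linear span of $F_u$, and the ray of $p$ depends equivariantly on $u$. The ideal points of $F_u$ span this space, so $J_u$ is positive at one of them, say $\xi$. Take upper half-plane coordinates $(s,y)$ on the plane of $F_u$, with $\xi=\infty$. The face contains an ideal triangle with vertex $\xi$, hence a vertical half-strip. On this half-strip $J_u$ grows like $y$ and the area element is $y^{-2}\,ds\,dy$, so $J_u$ is not integrable over it.

If $p$ is timelike, let $z(x,u)$ be the point of $\Hy^n$ on the line $\R p$. If $p$ is spacelike, let $z(x,u)$ be the point nearest to $x$ on the geodesic $\{J_u=0\}$ of the plane of $F_u$; note that $\xi$ is not an endpoint of this geodesic. In both cases $z$ is bounded on the half-strip, so both cases are null by (A).

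Let $p$ be a null vector. We now choose the coordinates so that $p$ represents $\infty$. Then $J_u\vol_{F_u}$ is a multiple of $y^{-3}\,ds\,dy$. The finite ideal points of $F_u$ form a closed set $E\subset\R$ with at least two points.

Suppose that $E$ is disconnected. For the points of $F_u$ that lie vertically above a bounded complementary interval $(\alpha,\beta)$ of $E$, let $z(x,u)$ be the top of the semicircle on $[\alpha,\beta]$. This does not depend on the choice of coordinates. The face has a third ideal point $\zeta$, and by symmetry we may assume that $\beta<\zeta\le\infty$. Near $\alpha$, the region between the geodesics from $\alpha$ to $\beta$ and from $\alpha$ to $\zeta$ lies in $F_u$ and above $(\alpha,\beta)$. Its width at height $y$ is comparable to $y^2$. Since $\int_0y^2y^{-3}\,dy=\infty$, this case is null by (A).

Finally, suppose that $E$ is an interval. The points of $F_u$ whose downward vertical ray stays in $F_u$ form a set of positive area. The map $(s,y)\mapsto(s,y/2)$ sends this set into itself, does not depend on the choice of coordinates, and multiplies the measure by four. This case is null by (B).
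\end{proof}

The last lemma rests on the rigidity of unipotent flows. For the related study of circles and limit sets in three dimensions, see \cite{MMO}.

\begin{lemma}\label{lem:countable}
If $K$ has no edges, then $C$ has countably many faces.
\end{lemma}

\begin{proof}
Let $G$ be the group of orientation preserving isometries of $\Hy^n$. We use the following consequence of Ratner's measure classification \cite{Ratner} and the avoidance theorem of Dani and Margulis \cite[Theorem~1]{DM}, both of which hold for arbitrary discrete subgroups. \emph{If $U\subset G$ is a one-parameter unipotent subgroup, and the $U$-orbit of the identity coset spends a positive upper proportion of its time in a compact subset of $\Gamma\backslash G$, then $U$ lies in a closed connected subgroup $L$ in which $L\cap\Gamma$ is a lattice.} Indeed, otherwise $\Gamma$ is not a lattice and the orbit starts outside the singular set of \cite{DM}. A nonzero limit of its time averages would then vanish on the singular set by \cite{DM}, and be carried by it by \cite{Ratner}.

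Call a complete totally geodesic subspace \emph{axial} if it is spanned by axes of loxodromic elements of $\Gamma$. There are countably many axial subspaces. We first show that every complete plane $\Pi\subset C$ lies in an axial subspace contained in $C$.

All but countably many ideal points $\eta$ of $\Pi$ have trivial stabiliser in $\Gamma$. Put such a point at infinity in the upper half-space model. Choose a point of $\Pi$ outside the horoballs of the invariant family, and scale so that it has height one. Let $U$ be the group of horizontal translations preserving $\Pi$. The orbit of the chosen point meets a horoball of Euclidean diameter $D$ at the times $t$ with $(t-t_0)^2<D-b$, for some $t_0$ and $b\ge1$. Replacing $D$ by $D/4$ gives a concentric interval at most half as long. The longer intervals are disjoint and do not contain $0$, so the shorter ones cover at most two thirds of any interval $[0,t]$. Hence a subgroup $L$ as above exists.

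The only point of the closed ball fixed by $U$ is $\eta$. The infinite group $L\cap\Gamma$ does not fix $\eta$, so $L$ has no fixed point in the closed ball. A connected group with this property preserves a totally geodesic subspace $\Pi'$ and induces its full connected isometry group \cite[Section~4.4]{CG}. The group $L\cap\Gamma$ acts on $\Pi'$ as a lattice, so $\Pi'$ is axial and lies in $C$. Since $U$ preserves $\Pi'$, the point $\eta$ is an ideal point of $\Pi'$. By countability, one $\Pi'$ serves for three different points $\eta$, and it then contains $\Pi$.

We now prove by induction on the dimension that the span of every nonempty face $F$ of $C$ is axial. If $F$ is spanned by its relative boundary in $\Hy^n$, this follows from the induction hypothesis. Otherwise $F$ is a complete subspace or a half of one. As there are no edges, $\dim F\ge2$ in the first case and $\dim F\ge3$ in the second. In both cases $F$ is spanned by the complete planes that it contains. Each of these lies in an axial subspace contained in $C$, and this subspace is contained in $F$ because $F$ is a face. This completes the induction. A face is determined by its span, and the lemma follows.
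\end{proof}

It remains to combine the lemmas. A face of dimension at most $j$ forces $\Theta_j$ to be nonzero, and under our hypotheses only $j$-dimensional faces can carry this measure.

\begin{proof}[Proof of Theorem~\ref{thm:measures}]
By Lemma~\ref{lem:theta}(iii), for almost every pair we have $1\le\dim F_u\le j$, and $x$ is in the relative interior of $F_u$. If $j\le3$, then Lemmas~\ref{lem:edges} and~\ref{lem:planes} exclude $\dim F_u<j$. If $K$ has no edges, then $C$ has countably many faces by Lemma~\ref{lem:countable}, and each face of dimension less than $j$ has measure zero by the ball estimate in Lemma~\ref{lem:theta}(i). The last assertion of the theorem is the case $j=n-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:patterns}]
Let $a$ be the first entry of the pattern. By Lemma~\ref{lem:theta}(ii), $\Theta_j\ne0$ for $a\le j\le n-1$. If $a\ge2$, then Theorem~\ref{thm:measures} gives faces of all these dimensions. If $a=1$, it gives faces of the dimensions $1,\dots,\min\{3,n-1\}$. Under either hypothesis of the theorem this means that $n\le4$ and that the pattern is $(1,\dots,n)$.

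For the converse we cut an arithmetic manifold along hypersurfaces of the kind used by Millson \cite{Millson}. Model $\Hy^n$ on the form $-\sqrt2x_0^2+x_1^2+\dots+x_n^2$. The isometries with entries in $\mathbb Z[\sqrt2]$ form a cocompact lattice, which contains the reflections in the hyperplanes $H_i=\{x_i=0\}$, $i\ge1$. Let $\Gamma_1$ be a torsion free normal subgroup of finite index. The $\Gamma_1$-translates of $H_1,\dots,H_{n-a}$ form a locally finite family. Two distinct translates of the same $H_i$ are disjoint, because the product of the reflections in them is a nontrivial element of $\Gamma_1$, which has no fixed point. So no point lies on more than $n-a$ of the hyperplanes.

The hyperplanes cut $\Hy^n$ into convex polyhedra. Let $P$ be one that contains the point $x_1=\dots=x_n=0$. All faces of $P$ have dimension at least $a$, and near this point it has faces of all dimensions $a,\dots,n$. The stabiliser $\Gamma$ of $P$ in $\Gamma_1$ acts cocompactly on $P$, so its limit set is the set of ideal points of $P$. Since $a\ge1$, all extreme points of the closure of $P$ are ideal. This closure is therefore $K$.
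\end{proof}

\section{Fractal convex sets with arbitrary patterns}

Some finiteness assumption on the group is necessary in Theorem~\ref{thm:patterns}. The following construction uses intersections of a ball with cylinders, as in \cite{RT}, and spreads their faces over the sphere by reflections.

\begin{theorem}
Every increasing sequence $(d_1,\dots,d_k)$ of positive integers with $d_k=n\ge2$ is the pattern of $K$ for an infinitely generated discrete reflection group of $\Hy^n$.
\end{theorem}

\begin{proof}
For $1\le d<n$ let $Q_d$ be the set of points $(x',x'')\in\R^d\times\R^{n-d}$ of the closed unit ball with $|x''|\le1/2$. It is the convex hull of its points on the unit sphere $S$, and its proper faces of positive dimension are $d$-dimensional balls. The set $S\setminus Q_d$ is the interior of its closure in $S$ and is not dense. Choose M\"obius images of these sets for $d=d_1,\dots,d_{k-1}$ with disjoint closures, and let $V$ be their union. Choose disjoint closed caps $D_1,D_2,\dots$, each smaller than a hemisphere, whose union is a dense subset of $S\setminus\overline V$. The reflections in their boundaries generate a discrete group $\Gamma$. The translates of $V$ are disjoint and miss $\Lambda$.

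We claim that $\Lambda=S\setminus\Gamma V$. Let $P=S\setminus\bigcup\inte D_i$. Every neighbourhood of a point of $P\setminus V$ meets infinitely many of the $D_i$. A point that lies in no translate of $P$ lies in infinitely many nested caps bounded by mirrors of $\Gamma$. Only finitely many mirrors meet a compact subset of $\Hy^n$. So in both cases there are mirrors that shrink to the point, which is therefore a limit point. This proves the claim.

A proper exposed face of $K$ of positive dimension is the convex hull of $\Lambda\cap\partial D$ for an open cap $D\subset\Gamma V$. The cap lies in a single copy of some $S\setminus Q_{d_i}$, and its boundary misses all the other copies. So these faces are exactly the images of the $d_i$-dimensional faces of the sets $Q_{d_i}$, and their own proper faces are points.
\end{proof}

For geometrically finite groups our classification is incomplete when $n\ge5$: we do not know whether a pattern that contains $1,2,3$ can have a gap. The first undecided pattern is $(1,2,3,5)$. The proof of Lemma~\ref{lem:planes} does not extend to this case, because a linear function is integrable over an ideal tetrahedron. It would be interesting to know whether Theorem~\ref{thm:measures} holds for all $j$, in which case the intervals would be the only patterns in every dimension.

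\end{document}
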